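\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\setlist[enumerate,2]{label={\rm(\alph*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\abs}[1]{\left|#1\right|}
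\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{On a Short Proof of the Stability of Krasnosel'ski\u{\i}-Mann Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An iteration of nonexpansive operators with summable perturbations and errors converges weakly (resp.\ strongly) whenever the exact iterations restarted from its iterates do. We give a short, self-contained proof of this theorem in the full form stated by Ouyang. One scalar inequality yields both the strong convergence of the restarted limits and the weak convergence of the inexact iteration. Nonexpansiveness is used once, and no two restarted iterations are compared. We then recover the weak convergence of inexact non-stationary Krasnosel'ski\u{\i}-Mann iterations and of generalized proximal point algorithms.
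\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47J25, 47H09; Secondary 47H05, 65J15.

\noindent{\bfseries Keywords:} nonexpansive operators, summable errors, stability, Krasnosel'ski\u{\i}-Mann iterations, weak convergence, strong convergence
}

\section{Introduction}\label{sec:intro}

In all that follows,
\[
\text{$\HH$ denotes a real Hilbert space,}
\]
$\innp{\cdot,\cdot}$ and $\norm{\cdot}$ are its inner product and norm, and $\NN:=\{0,1,2,\ldots\}$.

Many fixed point algorithms have the form $x_{k+1}=G_kx_k$ with nonexpansive operators $G_k:\HH\to\HH$. The choice $G_k=(1-\lambda_k)\Id+\lambda_kT$ gives the \emph{Krasnosel'ski\u{\i}-Mann iterations}. In a computation, $G_k$ is replaced by a nearby operator $F_k$ and an error $e_k$ is committed, so that
\begin{equation}\label{eq:x}
(\forall k\in\NN)\quad x_{k+1}=F_kx_k+e_k.
\end{equation}
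The central result of Ouyang's paper, \cite[Theorem~3.2]{Ouyang}, reduces the convergence of \eqref{eq:x} to that of the exact iteration restarted from each $x_i$, provided that the perturbations and errors are summable.

The proof in \cite{Ouyang} follows Lemaire \cite[Lemma~2.1]{Lemaire}, and the idea is traced there to Br\'ezis and Lions \cite[Remark~14]{BL}. The same principle was proved by Butnariu, Reich, and Zaslavski \cite[Theorems~3.2 and~5.2]{BRZ}; see also \cite{BaRZ,CL,KPH}. The shortest earlier proof known to us that gives all the convergence statements is that of Alvarez and Peypouquet \cite[Proposition~9]{AP}. Like the proof in \cite{Ouyang}, it has two stages. First it compares the restarted iterations with one another to find a candidate limit. Then it shows by a separate argument that the inexact iteration converges to this candidate.

\emph{Our aim is to prove \cite[Theorem~3.2]{Ouyang} at full strength in one stage.} The device is the function $\sigma(u):=\limsup_{k}\innp{x_k,u}$, which is available before any limit is known. Viewed as linear functionals, the restarted limits converge to $\sigma$ uniformly on the unit ball. Hence they converge in norm and $\sigma$ is represented by their limit, which says that $(x_k)_{k\in\NN}$ converges weakly.

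The outcome is twofold.
\begin{itemize}
\item[\textbf{R1:}] Lemma~\ref{lem:main} and Theorem~\ref{thm:main} give a complete proof of \cite[Theorem~3.2]{Ouyang}. Of the Hilbert space structure, it needs only the Cauchy--Schwarz inequality and completeness. Remark~\ref{rem:compare} identifies the steps of the earlier proofs that disappear.
\item[\textbf{R2:}] The same proof works in every real Banach space. For the almost-orbits of \cite{AP}, it needs neither a Lipschitz condition nor weak completeness; see Remark~\ref{rem:banach}.
\end{itemize}

Section~\ref{sec:aux} contains two elementary preliminaries, and Section~\ref{sec:main} contains the proof. Sections~\ref{sec:KM} and~\ref{sec:GPPA} derive the consequences for Krasnosel'ski\u{\i}-Mann iterations and proximal point algorithms. Section~\ref{sec:conclusion} concludes.

Our notation agrees with \cite{Ouyang}. We write $\RR_+:=[0,\infty[$ and $\RR_{++}:=\left]0,\infty\right[$. The closed unit ball of $\HH$ is $B[0;1]$, the identity operator is $\Id$, and $\Fix T:=\{x\in\HH: Tx=x\}$. Strong and weak convergence are denoted by $\to$ and $\weakly$, respectively.

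\section{Auxiliary Results}\label{sec:aux}

\begin{definition}
An operator $T:\HH\to\HH$ is \emph{nonexpansive} if it is $1$-Lipschitz continuous. For $\alpha\in\left]0,1\right]$, it is \emph{$\alpha$-averaged} if $T=(1-\alpha)\Id+\alpha R$ for some nonexpansive $R:\HH\to\HH$.
\end{definition}

The first preliminary is the formula
\begin{equation}\label{eq:norm}
(\forall v\in\HH)\quad \norm{v}=\sup_{u\in B[0;1]}\abs{\innp{v,u}},
\end{equation}
which follows from the Cauchy--Schwarz inequality and, for $v\neq0$, the choice $u=v/\norm{v}$.

The second is a standard fact on real sequences, needed only for Theorem~\ref{thm:main}(i). We include its proof so that the main theorem rests on no citation.

\begin{fact}[{see \cite[Lemma~5.31]{BC}}]\label{fact:real}
Let $(a_k)_{k\in\NN}$, $(\gamma_k)_{k\in\NN}$, and $(\delta_k)_{k\in\NN}$ lie in $\RR_+$, the last two being summable. If $(\forall k\in\NN)$ $a_{k+1}\le(1+\gamma_k)a_k+\delta_k$, then $(a_k)_{k\in\NN}$ converges in $\RR_+$.
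\end{fact}

\begin{proof}
Set $s_k:=\sum_{j\ge k}\delta_j$ and $p_k:=\prod_{j\ge k}(1+\gamma_j)$, so that $s_k\to0$ and $p_k\to1$. Since $a_{k+1}+s_{k+1}\le(1+\gamma_k)(a_k+s_k)$, the nonnegative sequence $(p_k(a_k+s_k))_{k\in\NN}$ is nonincreasing. It therefore converges, and $(a_k)_{k\in\NN}$ has the same limit.
\end{proof}

\section{Convergence of the Method with Perturbations and Errors}\label{sec:main}

Given $(x_k)_{k\in\NN}$ and $(G_k)_{k\in\NN}$, the exact iteration restarted at step $i\in\NN$ is
\begin{equation}\label{eq:xi}
\xi_0(i):=x_i\quad\text{and}\quad(\forall k\in\NN)\quad\xi_{k+1}(i):=G_{k+i}\xi_k(i).
\end{equation}
It is called the \emph{translated basic method} in \cite{Lemaire,Ouyang}. The following lemma uses the same letters, but its sequences are arbitrary and no operator is involved.

\begin{lemma}\label{lem:main}
Let $(x_k)_{k\in\NN}$ be in $\HH$ and let $(r_i)_{i\in\NN}$ be in $\RR_+$ with $r_i\to0$. For each $i\in\NN$, let $(\xi_k(i))_{k\in\NN}$ be a sequence in $\HH$ with weak limit $\xi(i)$, and assume that
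\begin{equation}\label{eq:close}
(\forall i\in\NN)(\forall k\in\NN)\quad\norm{x_{i+k}-\xi_k(i)}\le r_i.
\end{equation}
Then there is a point $\bar\xi\in\HH$ with the following properties.
\begin{enumerate}
\item $x_k\weakly\bar\xi$, and $(\forall i\in\NN)$ $\norm{\xi(i)-\bar\xi}\le r_i$.
\item If $\xi_k(i)\to\xi(i)$ as $k\to\infty$ for each $i\in\NN$, then $x_k\to\bar\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $u\in B[0;1]$, set $\sigma(u):=\limsup_{k}\innp{x_k,u}$. By \eqref{eq:close}, the number $\innp{x_{i+k},u}$ is within $r_i$ of $\innp{\xi_k(i),u}$, which tends to $\innp{\xi(i),u}$ as $k\to\infty$. Hence $\sigma(u)$ is finite and
\begin{equation}\label{eq:key}
(\forall i\in\NN)(\forall u\in B[0;1])\quad\abs{\sigma(u)-\innp{\xi(i),u}}\le r_i.
\end{equation}
By \eqref{eq:key} and \eqref{eq:norm}, $\norm{\xi(i)-\xi(j)}\le r_i+r_j$ for all $i$ and $j$. Thus $(\xi(i))_{i\in\NN}$ has a strong limit $\bar\xi$, and $\norm{\xi(i)-\bar\xi}\le r_i$. As $i\to\infty$, \eqref{eq:key} becomes $\limsup_k\innp{x_k,u}=\innp{\bar\xi,u}$. Applied to $u$ and $-u$, this is $x_k\weakly\bar\xi$.

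(ii): By \eqref{eq:close}, $\limsup_k\norm{x_k-\bar\xi}\le r_i+\lim_k\norm{\xi_k(i)-\bar\xi}\le2r_i$ for every $i\in\NN$.
\end{proof}

We can now prove the main theorem, with the hypotheses and conclusions that it has in \cite{Ouyang}.

\begin{theorem}[{\cite[Theorem~3.2]{Ouyang}}]\label{thm:main}
For each $k\in\NN$, let $G_k:\HH\to\HH$ be nonexpansive, let $F_k:\HH\to\HH$ be any operator, and let $e_k\in\HH$. Assume that $\sum_{k\in\NN}\norm{e_k}<\infty$. Take $x_0\in\HH$, and define $(x_k)_{k\in\NN}$ by \eqref{eq:x} and $(\xi_k(i))_{k\in\NN}$ by \eqref{eq:xi}.
\begin{enumerate}
\item Let $\bar x\in\bigcap_{k\in\NN}\Fix G_k$ satisfy $\sum_{k\in\NN}\norm{F_k\bar x-G_k\bar x}<\infty$. Assume that each $F_k$ is $(1+\gamma_k)$-Lipschitz continuous, where $(\gamma_k)_{k\in\NN}$ is a summable sequence in $\RR_+$. Then $(\norm{x_k-\bar x})_{k\in\NN}$ has a limit in $\RR_+$; in particular, $(x_k)_{k\in\NN}$ is bounded.
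\item Assume that $\sum_{k\in\NN}\norm{F_kx_k-G_kx_k}<\infty$ and that, for each $i\in\NN$, the sequence $(\xi_k(i))_{k\in\NN}$ has a weak limit $\xi(i)$. Then:
\begin{enumerate}
\item $\xi(i)\to\bar\xi$ for some $\bar\xi\in\HH$;
\item $x_k\weakly\bar\xi$;
\item if $\xi_k(i)\to\xi(i)$ as $k\to\infty$ for each $i\in\NN$, then $x_k\to\bar\xi$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Since $G_k\bar x=\bar x$, we have
\[
(\forall k\in\NN)\quad\norm{x_{k+1}-\bar x}\le(1+\gamma_k)\norm{x_k-\bar x}+\norm{F_k\bar x-G_k\bar x}+\norm{e_k},
\]
and Fact~\ref{fact:real} applies.

(ii): The numbers $\varepsilon_k:=\norm{x_{k+1}-G_kx_k}\le\norm{F_kx_k-G_kx_k}+\norm{e_k}$ are summable, so $r_i:=\sum_{j\ge i}\varepsilon_j\to0$. For all $i$ and $k$ in $\NN$,
\[
\norm{x_{i+k+1}-\xi_{k+1}(i)}\le\varepsilon_{i+k}+\norm{G_{i+k}x_{i+k}-G_{i+k}\xi_k(i)}\le\varepsilon_{i+k}+\norm{x_{i+k}-\xi_k(i)}.
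\]
As $\xi_0(i)=x_i$, summing these inequalities gives \eqref{eq:close}. Lemma~\ref{lem:main} now yields (a), (b), and (c).
\end{proof}

\begin{remark}\label{rem:compare}
We compare this proof with the earlier ones.
\begin{enumerate}
\item The proofs of \cite[Lemma~3.1]{Ouyang} and \cite[Proposition~9]{AP} reach (a) and (b) in four steps.
\begin{itemize}
\item[(S1)] The inexact iteration stays close to each translated method. (In \cite{AP}, this is the hypothesis.)
\item[(S2)] Two translated methods, with their indices aligned, stay close to each other. This relies on the Lipschitz property of the operators.
\item[(S3)] Weak lower semicontinuity of the norm carries (S2) over to the limits, which therefore form a Cauchy sequence.
\item[(S4)] The vector $x_{i+k}-\bar\xi$ is split into three terms, which are made small by choosing first $i$ and then $k$.
\end{itemize}
We keep (S1), which is \eqref{eq:close}, and the use of completeness. Step (S2) is gone. Steps (S3) and (S4) are replaced by the single inequality \eqref{eq:key}: its uniformity in $u$ gives (a), and its limit in $i$ gives (b).

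\item Alvarez and Peypouquet have a second argument, \cite[Theorem~30]{AP}, which also avoids (S2). It shows that the inexact trajectory itself is Cauchy when the exact ones converge strongly, and Lemma~\ref{lem:main}(ii) is essentially the same estimate. In the weak case, that argument gives a weak Cauchy property and then requires weak completeness of the space. It does not establish (a), which is what places the limit in every closed set containing the points $\xi(i)$.

\item Absorbing $F_kx_k-G_kx_k$ into the error is taken from \cite{Ouyang}, where it is credited to \cite[Proposition~2.1]{Lemaire}. The estimate \eqref{eq:close} is classical. Bounds of the type $\norm{\xi(i)-\bar\xi}\le r_i$ are also known; see \cite[Theorem~11]{BaRZ} and \cite[Section~5]{KPH}. Lemma~\ref{lem:main} is an interchange of limits of Moore--Osgood type, and we claim no novelty for its statement. Our contribution is the shorter route to Theorem~\ref{thm:main} through \eqref{eq:key}.
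\end{enumerate}
\end{remark}

\begin{remark}\label{rem:banach}
The simplification does not depend on the Hilbert space setting.
\begin{enumerate}
\item In a real Banach space $X$, read $\innp{\cdot,\cdot}$ as the duality pairing and let $u$ range over the closed unit ball of $X^*$. Then \eqref{eq:norm} holds by the Hahn--Banach theorem, and the proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:main} are unchanged.

\item The proof of Lemma~\ref{lem:main} is also unchanged if $k$ ranges over $\RR_+$ and $i$ over a half-line $[t_0,\infty[$. In \cite{AP}, a function $x:\RR_+\to X$ is an \emph{almost-orbit} of an evolution system $(U(t,s))_{t\ge s\ge0}$ only if
\[
r_t:=\sup_{h\ge0}\norm{x(t+h)-U(t+h,t)x(t)}\to0\quad\text{as }t\to\infty.
\]
For large $t$, this is \eqref{eq:close} with $\xi_h(t):=U(t+h,t)x(t)$. Hence, if all orbits converge weakly, then so do all almost-orbits. In \cite{AP}, this conclusion is obtained either for uniformly Lipschitz systems (Proposition~9) or in weakly complete spaces (the discussion after Theorem~30). Neither assumption is needed here.
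\end{enumerate}
\end{remark}

The next corollary is the form used in applications. For $F_k=G_k$, it is \cite[Corollary~3.5]{Ouyang}.

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main}{\rm(ii)}, let $C$ be a closed subset of $\HH$ containing every $\xi(i)$. Then $(x_k)_{k\in\NN}$ has a weak limit in $C$. The convergence is strong if every translated basic method converges strongly.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(ii)(a), $\bar\xi\in C$. Now use (b) and (c).
\end{proof}

\section{Convergence of Inexact Non-stationary Krasnosel'ski\u{\i}-Mann Iterations}\label{sec:KM}

The deductions in this section and the next follow \cite{Ouyang}. They show how the two parts of Theorem~\ref{thm:main} are used, and they play no role in its proof. We need the classical convergence theorem for the exact iteration.

\begin{fact}[{\cite[Theorem~5.15]{BC}}]\label{fact:KM}
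Let $R:\HH\to\HH$ be nonexpansive with $\Fix R\ne\varnothing$, and let $(\mu_k)_{k\in\NN}$ in $[0,1]$ satisfy $\sum_{k\in\NN}\mu_k(1-\mu_k)=\infty$. Then every sequence with $(\forall k\in\NN)$ $y_{k+1}=(1-\mu_k)y_k+\mu_kRy_k$ has a weak limit in $\Fix R$.
\end{fact}

\begin{theorem}[{\cite[Theorem~4.7]{Ouyang}}]\label{thm:KM}
Let $\alpha\in\left]0,1\right]$ and let $T:\HH\to\HH$ be $\alpha$-averaged with $\Fix T\ne\varnothing$. For each $k\in\NN$, take $T_k:\HH\to\HH$, $\lambda_k\in[0,1/\alpha]$, $\eta_k\in\RR_+$, and $e_k\in\HH$. Let $x_0\in\HH$ and
\[
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_kx_k+\eta_ke_k.
\]
Assume that $\sum_{k\in\NN}\eta_k\norm{e_k}<\infty$ and $\sum_{k\in\NN}\lambda_k\norm{T_kx_k-Tx_k}<\infty$. Define $\xi_k(i)$ by \eqref{eq:xi} with $G_k:=(1-\lambda_k)\Id+\lambda_kT$.
\begin{enumerate}
\item If each $(\xi_k(i))_{k\in\NN}$ has a weak limit $\xi(i)$, then {\rm(a)--(c)} of Theorem~\ref{thm:main}{\rm(ii)} hold.
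\item If $\sum_{k\in\NN}\lambda_k(1/\alpha-\lambda_k)=\infty$, then $(x_k)_{k\in\NN}$ has a weak limit in $\Fix T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T=(1-\alpha)\Id+\alpha R$ with $R$ nonexpansive. Then $G_k=(1-\alpha\lambda_k)\Id+\alpha\lambda_kR$ is nonexpansive, and $\Fix R=\Fix T$ is closed because $T$ is continuous.

(i): Set $F_k:=(1-\lambda_k)\Id+\lambda_kT_k$, so that $\norm{F_kx_k-G_kx_k}=\lambda_k\norm{T_kx_k-Tx_k}$. Apply Theorem~\ref{thm:main}(ii) with the errors $\eta_ke_k$.

(ii): For each $i\in\NN$, Fact~\ref{fact:KM} with $\mu_k:=\alpha\lambda_{k+i}$ shows that $(\xi_k(i))_{k\in\NN}$ has a weak limit in $\Fix T$. Apply Corollary~\ref{cor:closed} with $C:=\Fix T$.
\end{proof}

\section{Convergence of Inexact Generalized Proximal Point Algorithms}\label{sec:GPPA}

Here $A:\HH\to2^{\HH}$ is a maximally monotone operator whose set of zeros $\zer A:=\{x\in\HH:0\in Ax\}$ is nonempty. For $c\in\RR_{++}$, we write $\J_{cA}:=(\Id+cA)^{-1}$.

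\begin{fact}[{\cite[Remark~4.34(iii) and Propositions~23.10, 23.31(i), and~23.38]{BC}}]\label{fact:J}
Let $c$ and $d$ be in $\RR_{++}$. Then $\J_{cA}$ is a $\frac12$-averaged operator from $\HH$ to $\HH$, $\Fix\J_{cA}=\zer A$, and
\[
(\forall x\in\HH)\quad\J_{cA}x=\J_{dA}\Big(\frac dc\,x+\Big(1-\frac dc\Big)\J_{cA}x\Big).
\]
\end{fact}

\begin{theorem}[{\cite[Theorem~5.7(ii)]{Ouyang}}]
For each $k\in\NN$, take $\lambda_k\in[0,2]$, $c_k\in\RR_{++}$, $\eta_k\in\RR_+$, and $e_k\in\HH$. Let $x_0\in\HH$ and
\[
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+\eta_ke_k.
\]
Assume that $\sum_{k\in\NN}\eta_k\norm{e_k}<\infty$, that $\sum_{k\in\NN}\lambda_k(2-\lambda_k)=\infty$, and that $\sum_{k\in\NN}\abs{1-c_k/c}<\infty$ for some $c\in\RR_{++}$. Then $(x_k)_{k\in\NN}$ has a weak limit in $\zer A$.
\end{theorem}

\begin{proof}
Take $z\in\zer A$. By Fact~\ref{fact:J}, the operators $(1-\lambda_k)\Id+\lambda_k\J_{c_kA}$ are nonexpansive and fix $z$. Using them as both $F_k$ and $G_k$ in Theorem~\ref{thm:main}(i), we see that $(x_k)_{k\in\NN}$ is bounded. By Fact~\ref{fact:J} again,
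\[
\norm{\J_{c_kA}x_k-\J_{cA}x_k}\le\abs{1-\frac{c_k}{c}}\norm{x_k-\J_{cA}x_k}\le2\abs{1-\frac{c_k}{c}}\norm{x_k-z},
\]
and the right-hand side is summable. Theorem~\ref{thm:KM}(ii) with $\alpha:=\frac12$, $T:=\J_{cA}$, and $T_k:=\J_{c_kA}$ finishes the proof.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The convergence statements of \cite[Theorem~3.2]{Ouyang} follow from two inequalities. The classical estimate \eqref{eq:close} contains everything that is needed about the operators, and the scalar inequality \eqref{eq:key} contains everything that is needed about the weak topology. The new proof can replace the old one wherever \cite{Ouyang} invokes that theorem or its corollaries. The results of \cite{Ouyang} on exact methods, such as the linear rates under metric subregularity, are independent of it and are not reproved here.

Since Lemma~\ref{lem:main} involves no operators, it applies to any algorithm for which \eqref{eq:close} can be verified with $r_i\to0$. Inertial methods, whose iteration mappings need not be nonexpansive, are a natural class in which to look for such an estimate.

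\end{document}
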